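\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Power Aware File Downloading on Arbitrary Traces: A Measure-Preserving Scheduling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies weighted throughput under an average power budget when users share $M$ servers and each user requests a file only after finishing the previous one. File sizes, in fixed-length packets, and idle times are arbitrary sequences fixed in advance. Only their long-run means are known. A randomized online policy is constructed whose expected throughput is, up to any $\epsilon>0$, at least $3/4$ of a linear programming bound that holds even for policies that know the sequences. The fraction is also at least $1-\sqrt{2/(\pi L)}$, for an integer $L\ge M$, if the program gives no user more than $1/L$ of the capacity. Against this bound, no online policy can guarantee more than $15/19$ for one server, the constant $\sqrt{2/\pi}$ is optimal as $L/M\to\infty$, and no deterministic online policy can guarantee more than $1-1/e$. For one server, one transmission option per user and no power constraint, the worst case under bounds on individual and total offered load is found exactly. It is Palm's formula for identical memoryless users. The main tool is an insensitivity theorem for individual sequences, with no stationarity or independence assumption.
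\end{abstract}

\section{Introduction}

An access point sends files to $N$ users in slotted time and can serve at most $M<N$ of them per slot. Each user alternates between downloading a file and staying idle, so a delayed download also delays the next request. The access point seeks a large weighted throughput and must respect a time average power budget.

Wei and Neely \cite{wn14} posed this problem for memoryless file sizes and idle times. They solved the one-user case and proposed an index heuristic for many users. Their simulations suggested that a simple policy can be nearly optimal, and that the file size distribution hardly matters once its mean is fixed. The journal version \cite{wn16} proves optimality in a special memoryless case without a power constraint. This leaves a basic question: how much throughput can be guaranteed from the means alone?

This paper treats the question for arbitrary \emph{traces} of file sizes and idle times. A trace may be periodic, heavy tailed, nonstationary or synchronized with other traces. It need only be fixed in advance and have the stated long-run means. Packets have a fixed length, as in the simulations of \cite{wn14}. A new randomized policy is developed. Up to an arbitrarily small $\epsilon$, it has the following properties.
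\begin{itemize}
\item It meets the power constraint and earns, in expectation, $3/4$ of a linear programming bound on all policies, including those that know the traces. If no user has more than a $1/L$ share of capacity in the program, for an integer $L\ge M$, it earns a fraction $1-\sqrt{2/(\pi L)}$ (Theorem~\ref{th:main}). Thus it is asymptotically optimal for small shares, even with one server.
\item Against this bound, no online policy can improve $3/4$ beyond $15/19$ when $M=1$, or improve the constant $\sqrt{2/\pi}$ as $L/M\to\infty$ (Theorem~\ref{th:conv}).
\item With one server, one option per user and no power constraint, it is exactly minimax optimal under bounds on offered load. Identical memoryless users are the worst case (Theorem~\ref{th:exact}).
\end{itemize}
Randomization is necessary. For every $M$, deterministic online policies can be held arbitrarily close to $1-1/e$ of the bound on traces where the new policy is nearly optimal (Theorem~\ref{th:det}).

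The linear program is a version of Whittle's relaxation for restless bandits \cite{whittle}. Asymptotic optimality results for such relaxations, such as \cite{ww} and the heterogeneous result in \cite{zhw}, assume known Markov dynamics, a stability or mixing condition, and a number of servers proportional to $N$. Constant factor guarantees for structured Markov arms appear in \cite{gms}.

One-packet files give the blocking bandit problem. For deterministic delays, the fraction $1-1/e$ is obtained in \cite{basu} when $M=1$, and $1-M^Me^{-M}/M!$ is obtained in \cite{pcs} by using random offsets. The latter exceeds the guarantee here when $M\ge3$ and shares are large. For i.i.d. delays, \cite{atsidakou} obtains $1/2$, under more general service constraints. The guarantee of $3/4$ here allows arbitrary delays and file sizes.

Insensitivity is a classical subject. Palm's machine repair formula \cite{palm} extends to general distributions under preemptive last-come-first-served service and other balanced disciplines \cite{kelly,bp,zachary}, and to stationary dependent inputs \cite{fkas}. The stack weights used below are the product forms of that theory, which describes a stationary law. Theorem~\ref{th:tape} shows that a randomized scheduler attains the product-form throughputs, up to $\epsilon$, on \emph{every individual trace} and in slotted time. Its proof uses a known principle, familiar from random walks on groups \cite{kv}: a law whose entropy barely grows under averaging is nearly invariant.

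\section{Single User Tapes}

\subsection{The trace assumption}

User $n$ is active at slot $0$. Its $i$-th file has $B_{n,i}\ge1$ packets and is followed by $I_{n,i}\ge0$ idle slots. The only assumption on these integer sequences is
\begin{equation}\label{eq:means}
\frac1k\sum_{i=1}^kB_{n,i}\to\overline B_n,\qquad \frac1k\sum_{i=1}^kI_{n,i}\to\frac1{\lambda_n},
\end{equation}
with known limits in $(0,\infty)$. Random traces are covered by conditioning, provided they satisfy \eqref{eq:means} almost surely and are independent of the channel and of the policy's coins.

An active user that is served uses an option $\alpha$ from a finite set $\mathcal A_n$. This costs power $p_n(\alpha)\ge0$ and delivers one packet with probability $q_n(\alpha)>0$, independently of the past. Let $R_n(T)$ count the packets delivered in the first $T$ slots. For weights $c_n>0$, the throughput is
\[
\liminf_{T\to\infty}\frac1T\sum_nc_n\E[R_n(T)].
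\]
The power constraint requires that the $\limsup$ of the time average total power be at most $\beta>0$ with probability 1.

An \emph{online} policy sees only the past and the current active or idle states. A \emph{clairvoyant} policy also knows all traces, but not future channel outcomes.

\subsection{A linear programming bound}

Let $\mu^*$ be the value of the following program in variables $y_{n\alpha}\ge0$:
\begin{align}
\text{Max: }&\textstyle\sum_{n,\alpha}c_nq_n(\alpha)y_{n\alpha}\nonumber\\
\text{S.t.: }&\textstyle\sum_\alpha y_{n\alpha}\big(1+q_n(\alpha)/(\lambda_n\overline B_n)\big)\le1\quad\forall n\label{eq:user}\\
&\textstyle\sum_{n,\alpha}p_n(\alpha)y_{n\alpha}\le\beta\label{eq:power}\\
&\textstyle\sum_{n,\alpha}y_{n\alpha}\le M.\label{eq:cap}
\end{align}

\begin{lemma}\label{lem:lp}
Every clairvoyant policy that meets the power constraint has throughput at most $\mu^*$.
\end{lemma}
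\begin{IEEEproof}
Let $y_{n\alpha}(T)$ be the expected fraction of the first $T$ slots in which user $n$ uses $\alpha$. Then $\E[R_n(T)]=T\sum_\alpha q_n(\alpha)y_{n\alpha}(T)$. Suppose the user completes $k\le T$ files. By \eqref{eq:means}, it receives at most $k\overline B_n+o(T)$ packets and is idle for at least $k/\lambda_n-o(T)$ slots, uniformly in $k$. So it is idle for at least $R_n(T)/(\lambda_n\overline B_n)-o(T)$ slots. Hence every limit point of $y(T)$ satisfies \eqref{eq:user}. It satisfies \eqref{eq:power} by the reverse Fatou lemma, and \eqref{eq:cap} by the service limit.
\end{IEEEproof}

\subsection{Reduction to binary tapes}

Fix $y\ge0$ satisfying \eqref{eq:user}--\eqref{eq:power}. Put $a_n=\sum_\alpha y_{n\alpha}<1$ and discard users with $a_n=0$. Define
\[
\bar q_n=\frac1{a_n}\sum_\alpha q_n(\alpha)y_{n\alpha},\qquad
\xi_n=\frac1{a_n}-1-\frac{\bar q_n}{\lambda_n\overline B_n}\ge0 .
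\]
Imagine user $n$ running alone. Before its $k$-th transmission it pauses for $\lfloor k\xi_n\rfloor-\lfloor(k-1)\xi_n\rfloor$ slots. It then transmits with option $\alpha$, drawn independently with probability $y_{n\alpha}/a_n$. Draw all options and channel outcomes in advance, indexed by $k$.

The user's \emph{tape} has $\omega_n(j)=1$ if it transmits in slot $j$ of this run, and $\omega_n(j)=0$ otherwise. In the long run, each transmission comes with $\xi_n$ pauses and $\bar q_n/(\lambda_n\overline B_n)$ idle slots. So the ones have density $a_n$ almost surely.

The multi-user system now becomes a problem about tapes. User $n$ has a head at cell $j_n(t)$, with $j_n(0)=0$. In each slot the scheduler sees the symbols under the heads. A head on a zero advances one cell. A head on a one advances only if it is served, and at most $M$ heads are served. Any such \emph{tape scheduler} defines an online downloading policy.

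\begin{lemma}\label{lem:reduce}
Suppose a tape scheduler has $\liminf_T\E[j_n(T)]/T\ge\gamma_n$ on all tapes with densities $(a_n)$. Then the resulting policy meets the power constraint, and
\[
\liminf_{T\to\infty}\frac{\E[R_n(T)]}T\ge\gamma_n\sum_\alpha q_n(\alpha)y_{n\alpha}.
\]
\end{lemma}
\begin{IEEEproof}
Almost surely, the first $j$ cells of tape $n$ deliver $j\sum_\alpha q_n(\alpha)y_{n\alpha}+o(j)$ packets and use $j\sum_\alpha p_n(\alpha)y_{n\alpha}+o(j)$ energy. Since $j_n(T)\le T$, the power constraint follows from \eqref{eq:power}. For throughput, condition on the advance draws and apply Fatou's lemma.
\end{IEEEproof}

\section{Multi-User Tape Scheduling}

Throughout this section, fix $N$ arbitrary tapes with densities $a_n\in(0,1)$. Define
\[
s_n=a_n/M,\qquad\rho_n=s_n/(1-s_n).
\]

\subsection{The virtual stack}

The scheduler simulates a single fast server in continuous time. User $n$ has a virtual position $z_n(t)\ge0$, initially $0$. It is \emph{busy} when $z_n$ lies in
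\[
E_n=\bigcup_{j:\,\omega_n(j)=1}[\,j,\,j+1/M),
\]
and \emph{free} otherwise. The set $E_n$ has density $s_n$.

Busy users form a stack $\sigma$, initially in any order. A user is pushed on top when it becomes busy and is popped when it becomes free. A \emph{virtual trajectory} is a continuous motion with speeds in $[0,1]$ in which no busy user moves except the top one. It is \emph{causal} if its course up to time $t$ depends only on its own coins and on the cells $j\le z_n(t)$.

The next lemma converts virtual time to slots with no loss.

\begin{lemma}\label{lem:slots}
For every causal virtual trajectory there is a tape scheduler with $j_n(t)\ge\lfloor z_n(t)\rfloor$ for all $n$ and all slots $t$.
\end{lemma}
\begin{IEEEproof}
Let $h_n(x)$ be the first time at which $z_n=x$. Each cell with $\omega_n(j)=1$ is a \emph{job}, released at $r=h_n(j)$ and finished at $e=h_n(j+1/M)$. In slot $t$, serve up to $M$ unserved jobs with $r\le t$, in increasing order of $e$. This order is known at time $t$: finished jobs come first, followed by the others in stack order from the top.

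We first show that a job with $e<\infty$ is served by slot $d=\lceil e-1/M\rceil$, by the usual earliest-deadline argument \cite{horn74}. Suppose it is not. Then each slot from $\lceil r\rceil$ to $d$ is filled by $M$ jobs that finish earlier. Let $t_1\ge0$ be the smallest integer such that all slots $t_1,\dots,d$ are filled in this way.

By minimality, the jobs served in these slots were released strictly after $t_1-1$, as was the given job. All $M(d-t_1+1)+1$ of them finish by time $d+1/M$. Each occupies the virtual server for time at least $1/M$. They therefore need time $d-t_1+1+1/M$ within a strictly shorter interval, a contradiction.

Next, head $n$ reaches cell $j$ by slot $\lceil h_n(j)\rceil$. This is true for $j=0$; assume it for $j$. If $\omega_n(j)=0$, the head reaches $j+1$ by slot $\lceil h_n(j)\rceil+1\le\lceil h_n(j+1)\rceil$. If $\omega_n(j)=1$, the job is served in a slot no earlier than $\lceil h_n(j)\rceil$, when the head is already there. The head then reaches $j+1$ by slot $\lceil e+1-1/M\rceil\le\lceil h_n(j+1)\rceil$.

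So all services are legal and $j_n(t)\ge\lfloor z_n(t)\rfloor$. In particular, every cell needed to simulate up to time $t$ has been seen by slot $t$.
\end{IEEEproof}

\subsection{Measure-preserving flows}

A \emph{weight} is a function $\Phi\ge0$ on sets of users that is nonincreasing under inclusion and has $\Phi(\emptyset)=1$. Write $\Phi(\sigma)$ for its value on the members of a stack, and call $\sigma$ \emph{admissible} if $\Phi(\sigma)>0$. Write $\sigma n$ for $\sigma$ with $n$ added on top. For admissible $\sigma$, define speeds
\[
v_n(\sigma)=\begin{cases}
\Phi(\sigma n)/\Phi(\sigma)&\text{if }n\notin\sigma,\\
1&\text{if $n$ is on top,}\\
0&\text{otherwise.}
\end{cases}
\]
The \emph{main flow} $\T_\tau$ moves all users at these speeds for time $\tau$. The \emph{solo flow} $\T^n_\tau$ moves only user $n$, at speed $v_n$. Both keep the stack admissible. On states $(z,\sigma)$, where $\sigma$ orders the users that are busy at $z$, let $m$ be the measure $\Phi(\sigma)\,dz$.

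\begin{lemma}\label{lem:liouville}
Outside an $m$-null set, each of the maps $\T_\tau$ and $\T^n_\tau$ is well defined and injective, and carries any set to a set of the same $m$-measure.
\end{lemma}
\begin{IEEEproof}
In bounded time there are finitely many crossings of the boundaries of the sets $E_n$. Fix a sequence of crossings. On the initial states that produce it, the flow is affine.

Suppose a crossing by user $n$ changes the velocity vector from $v$ to $v'$. It contributes the Jacobian factor $I+(v'-v)\mathbf e_n^\top/v_n$, whose determinant is $v_n'/v_n$. For both a push and a pop, this ratio equals $\Phi(\text{old stack})/\Phi(\text{new stack})$. The product telescopes, so $\Phi(\sigma)\,dz$ is preserved.

A first simultaneous crossing confines the initial state to one of countably many hyperplanes, so ties form a null set. Without ties, a path can be retraced uniquely. Move with velocity $-v$, pop the top user when it meets a left endpoint of its busy set, and push a free user when it meets a right endpoint. This proves injectivity.
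\end{IEEEproof}

Define the product form
\[
W(\sigma)=\Phi(\sigma)\prod_{n\in\sigma}\rho_n,\qquad Z=\sum_\sigma W(\sigma),
\]
and let $Y_n$ be the total $W$-weight of stacks with $n$ on top. Since $W(\sigma n)=\rho_nv_n(\sigma)W(\sigma)$, the mean speed of user $n$ under the law $W/Z$ is
\begin{equation}\label{eq:gamma}
\sum_\sigma\frac{W(\sigma)}Zv_n(\sigma)=\frac{Y_n+Y_n/\rho_n}Z=\frac{Y_n}{s_nZ}.
\end{equation}

\subsection{The randomized stack algorithm}

On a particular family of tapes, the main flow may lock into an unfavorable pattern. The algorithm prevents this with rare random perturbations.

Fix $\eta\in(0,1/2]$ and put $C=\sum_n1/(1-s_n)$. Choose an integer $J\ge2C$ such that
\[
J\ge4N^2\eta^{-3}\log(N\Lambda),\quad\text{where }\Lambda=2C+J(1+1/\eta).
\]
Virtual time is divided into blocks. A block starting at time $t_0$ has scale $\ell=\eta(1+t_0)/\Lambda$ and length $\Lambda\ell$. It runs as follows.
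\begin{itemize}
\item \emph{Spreading, for time $2C\ell$.} Take the users one at a time, starting with the stack from top to bottom. User $n$ draws $U_n$ uniformly from $[0,\ell]$ and moves alone at unit speed until it has crossed free length $U_n$. If time runs out, nobody moves for the rest of the block.
\item \emph{$J$ rounds, each of length $\ell/\eta+\ell$.} Run the main flow for total time $\ell/\eta$. With probability $\eta$, interrupt it once, at a uniform time, to run the solo flow of a uniformly chosen user for a time uniform in $[0,\ell]$.
\end{itemize}
Nobody moves during unused time, and all coins are independent. This is a causal virtual trajectory, so Lemma~\ref{lem:slots} turns it into a tape scheduler.

\subsection{Balance via entropy bounds}

Define the discrepancy
\[
\Delta(t)=\max_n\ \sup_{0\le x\le x'\le t}\Big|\,|E_n\cap[x,x']|-s_n(x'-x)\Big|.
\]
Because the densities exist, $\Delta(t)=o(t)$. The scale $\ell$ is proportional to $1+t_0$, so all but finitely many blocks satisfy
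\begin{equation}\label{eq:good}
\Delta(t_0+\Lambda\ell)\le\eta\ell .
\end{equation}
Fix such a block and condition on the past. Positions never exceed the elapsed time, so \eqref{eq:good} covers every interval traversed in the block.

During spreading, user $n$ needs time at most $2\ell/(1-s_n)$, so spreading completes. The stack is then empty. The positions are independent, each uniform on a free set of length $\ell$. Thus the state has density $\ell^{-N}$ with respect to $m$ on its support.

Let the flows act on densities by pushing them forward. Let $f_i$ be the density at the start of round $i$, and put
\[
g_{i,\tau}=\T_\tau f_i,\qquad K_ng=\frac1\ell\int_0^\ell\T^n_ug\,du .
\]
Below, $\langle\cdot\rangle$ denotes the uniform average over $i\in\{1,\dots,J\}$ and $\tau\in[0,\ell/\eta]$.

\begin{lemma}\label{lem:entropy}
For every $n$, $\langle\|g_{i,\tau}-K_ng_{i,\tau}\|_1\rangle\le\eta$.
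\end{lemma}
\begin{IEEEproof}
Let $H(f)=-\int f\log f\,dm$. All densities here are bounded and have bounded support, so their entropies are finite. By Lemma~\ref{lem:liouville} the flows preserve $H$. By concavity, $H(K_ng)\ge H(g)$.

For densities $g,g'$ and $\bar g=(1-\eta)g+\eta g'$, Pinsker's inequality gives
\begin{align*}
&H(\bar g)-(1-\eta)H(g)-\eta H(g')\\
&\quad=(1-\eta)\mathrm{KL}(g\|\bar g)+\eta\,\mathrm{KL}(g'\|\bar g)\\
&\quad\ge\tfrac12\eta(1-\eta)\|g-g'\|_1^2\ \ge\ \tfrac\eta4\|g-g'\|_1^2 .
\end{align*}
With $n$ and $\tau$ uniform, one round yields
\[
f_{i+1}=\E_{n,\tau}\,\T_{\ell/\eta-\tau}\big[(1-\eta)g_{i,\tau}+\eta K_ng_{i,\tau}\big].
\]
Concavity and the preceding inequality imply
\[
H(f_{i+1})\ge H(f_i)+\frac\eta{4N}\sum_n\E_\tau\|g_{i,\tau}-K_ng_{i,\tau}\|_1^2 .
\]
Initially $H(f_1)=N\log\ell$. The final positions lie in a cube of side $\Lambda\ell$, each position has at most $N!$ stack orders, and $\Phi\le1$. So $H(f_{J+1})\le N\log(N\Lambda\ell)$. Summing over rounds gives
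\[
\langle\|g_{i,\tau}-K_ng_{i,\tau}\|_1^2\rangle\le\frac{4N^2\log(N\Lambda)}{\eta J}\le\eta^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

Let $P(\sigma)$ be the probability of stack $\sigma$ under $\langle g_{i,\tau}\rangle$. For admissible $\sigma$ and $n\notin\sigma$, define
\[
\mathrm{err}(\sigma n)=P(\sigma n)-\rho_nv_n(\sigma)P(\sigma).
\]

\begin{lemma}\label{lem:balance}
For every $n$, $\sum_{\sigma\not\ni n}|\mathrm{err}(\sigma n)|\le2\eta/(1-s_n)$.
\end{lemma}
\begin{IEEEproof}
Let $\chi(\sigma)$ be the sign of $\mathrm{err}(\sigma n)$. Define a function $G$ of the stack by
\[
G(\sigma n)=(1-s_n)\chi(\sigma),\qquad G(\sigma)=-s_nv_n(\sigma)\chi(\sigma)
\]
for $\sigma\not\ni n$, and by $G=0$ when $n$ is in the stack below the top. Then $|G|\le1$ and
\[
\sum_\sigma P(\sigma)G(\sigma)=(1-s_n)\sum_{\sigma\not\ni n}|\mathrm{err}(\sigma n)| .
\]
Follow the solo flow of $n$. If $n$ is below the top, nothing moves and $G$ stays zero. Otherwise the stack alternates between $\sigma$ and $\sigma n$ for one fixed $\sigma$, and
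\[
G\,du=\chi(\sigma)\big(\mathbf 1\{z_n\in E_n\}-s_n\big)\,dz_n .
\]
By \eqref{eq:good}, the integral of $G$ over time $\ell$ has magnitude at most $\eta\ell$. Hence $|\int G\,K_ng_{i,\tau}\,dm|\le\eta$. By Lemma~\ref{lem:entropy}, replacing $K_ng_{i,\tau}$ by $g_{i,\tau}$ changes the average by at most $\eta$.
\end{IEEEproof}

\subsection{Performance theorem}

\begin{theorem}[Insensitivity for individual sequences]\label{th:tape}
Fix densities $a_n\in(0,1)$, a weight $\Phi$ and $\epsilon>0$. For sufficiently small $\eta$, depending only on these and $M$, the randomized stack algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\E[j_n(T)]}T\ge\frac{Y_n}{s_nZ}-\epsilon
\]
for every $n$ and every family of tapes with these densities.
\end{theorem}
\begin{IEEEproof}
Write $\sigma'\preceq\sigma$ if $\sigma'$ is a bottom part of $\sigma$, and put
\[
\kappa=\max_{\sigma'\text{ admissible}}\ \sum_{\sigma\succeq\sigma'}\frac{W(\sigma)}{W(\sigma')} .
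\]
Consider a block satisfying \eqref{eq:good}. For admissible $\sigma$, telescoping along the stack gives
\[
\frac{P(\sigma)}{W(\sigma)}=P(\emptyset)+\sum_{\emptyset\ne\sigma'\preceq\sigma}\frac{\mathrm{err}(\sigma')}{W(\sigma')} .
\]
Lemma~\ref{lem:balance} then gives $\|P-P(\emptyset)W\|_1\le2\kappa C\eta$. Summing over stacks shows that $|1-P(\emptyset)Z|$ obeys the same bound. Therefore $\|P-W/Z\|_1\le4\kappa C\eta$.

Put $\gamma_n=Y_n/(s_nZ)$, which is at most $1$ by \eqref{eq:gamma}. Positions never decrease, so it suffices to count uninterrupted rounds. Their expected contribution to $z_n$ is
\[
(1-\eta)\frac{J\ell}\eta\sum_\sigma P(\sigma)v_n(\sigma).
\]
Since $J\ge2C$, we have $J/\eta\ge(1-2\eta)\Lambda$. By \eqref{eq:gamma}, the expected progress in the block is at least
\begin{equation}\label{eq:block}
\Lambda\ell\,\big(\gamma_n-(3+4\kappa C)\eta\big).
\end{equation}
Blocks start at times $(1+\eta)^i-1$, and all but finitely many obey \eqref{eq:block}. Dropping the unfinished last block gives
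\[
\liminf_{T\to\infty}\E[z_n(T)]/T\ge\gamma_n-(4+4\kappa C)\eta .
\]
Take $\eta\le\epsilon/(4+4\kappa C)$ and apply Lemma~\ref{lem:slots}.
\end{IEEEproof}

\section{Multi-User File Downloading}

It remains to choose $\Phi$. This section gives two choices.

\subsection{A weight that guarantees three quarters}

\begin{lemma}\label{lem:34}
If $\sum_ns_n=1$, there is a weight with $Y_n/(s_nZ)=3/4$ for all $n$.
\end{lemma}
\begin{IEEEproof}
The function
\[
F(x)=\sum_{S\ne\emptyset}(|S|-1)!\,e^{\sum_{n\in S}x_n}-3\sum_ns_nx_n
\]
is convex. It is at least $\sum_n(e^{x_n}-3s_nx_n)$, so it has a minimizer $x$. Put $\nu_n=e^{x_n}$ and $W(\sigma)=\prod_{n\in\sigma}\nu_n$. Let $A_n$ be the total weight of stacks without $n$.

The condition $\partial F/\partial x_n=0$ says that $Y_n=\nu_nA_n=3s_n$. Hence $Z=1+\sum_nY_n=4$ and $Y_n/(s_nZ)=3/4$.

This $W$ comes from $\Phi(S)=\prod_{n\in S}(\nu_n/\rho_n)$, which is a weight provided $\nu_n\le\rho_n$. To check this, note that a stack containing $n$ splits into a part below $n$ and a part above it. So
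\[
4=Z\le A_n+\nu_nA_n^2=A_n(1+3s_n).
\]
It follows that
\[
\nu_n=\frac{3s_n}{A_n}\le\frac34s_n(1+3s_n)\le\frac{s_n}{1-s_n},
\]
where the last step uses $4-3(1-s)(1+3s)=(1-3s)^2$.
\end{IEEEproof}

\subsection{A weight that imitates identical users}

For an integer $L\ge1$ and $\rho>0$, define
\[
Z_L(\rho)=\sum_{k=0}^L\frac{L!}{(L-k)!}\rho^k .
\]
In Palm's model with one server and $L$ identical exponential users of offered load $\rho$, the server is idle with probability $1/Z_L(\rho)$. The next lemma gives a heterogeneous system the same law for the stack height. It uses the determinantal measures of projections \cite{lyons}.

\begin{lemma}\label{lem:palm}
Suppose $b_n\in[0,1]$, $\sum_nb_n=L$ and $\rho b_n\le\rho_n$ for all $n$. Then there is a weight with
\[
Z=Z_L(\rho),\qquad Y_n=b_n(Z-1)/L .
\]
\end{lemma}
\begin{IEEEproof}
By Horn's theorem \cite{horn54}, every vector in $[0,1]^N$ with integer sum $L$ is the diagonal of a real orthogonal projection of rank $L$. Equivalently, there are vectors $u_n\in\mathbb R^L$ with $\|u_n\|^2=b_n$ and $\sum_nu_nu_n^\top=I$.

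Let $\Gamma(S)$ be the Gram determinant of $(u_n)_{n\in S}$, with $\Gamma(\emptyset)=1$. Define
\[
\Phi(S)=\Gamma(S)\prod_{n\in S}(\rho/\rho_n),\quad\text{so}\quad W(\sigma)=\rho^{|\sigma|}\Gamma(\sigma).
\]
Let $\Pi_S$ project onto the orthogonal complement of the span of $(u_n)_{n\in S}$. For $n\notin S$,
\[
\Gamma(S\cup\{n\})=\Gamma(S)\|\Pi_Su_n\|^2\le\Gamma(S)b_n .
\]
Thus $\Phi$ is nonincreasing. If $\Gamma(S)>0$, then
\[
\sum_{n\notin S}\|\Pi_Su_n\|^2=\operatorname{tr}\Pi_S=L-|S| .
\]
So the one-step extensions of a stack $\sigma$ have total weight $\rho(L-|\sigma|)W(\sigma)$. This gives $Z=Z_L(\rho)$.

It also shows that the stacks with $n$ at the bottom have total weight $\rho b_nZ_{L-1}(\rho)=b_n(Z-1)/L$, where $Z_0=1$. Reversing a stack preserves $W$, so this total equals $Y_n$.
\end{IEEEproof}

\subsection{Theoretical performance analysis}

\begin{theorem}\label{th:main}
Let $y$ be optimal for the linear program, let $a_n=\sum_\alpha y_{n\alpha}$, and let $L$ be an integer with $M\le L\le M/\max_na_n$. For every $\epsilon>0$ there is a randomized online policy, using only the means of the traces, with the following property. On all traces satisfying \eqref{eq:means}, it meets the power constraint and has throughput at least $(\gamma-\epsilon)\mu^*$, where
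\[
\gamma=\max\Big\{\frac34,\ 1-\frac1{Z_L(1/L)}\Big\}\ge\max\Big\{\frac34,\ 1-\sqrt{\frac2{\pi L}}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
If $\sum_na_n<M$, add $L$ fictitious tapes, each of density $(M-\sum_na_n)/L$. Their services are left unused. Now $\sum_ns_n=1$, every $a_n<1$, and every $s_n\le1/L$.

Lemma~\ref{lem:34} gives $Y_n/(s_nZ)=3/4$. Lemma~\ref{lem:palm}, with $\rho=1/L$ and $b_n=Ls_n$, gives $Y_n/(s_nZ)=1-1/Z_L(1/L)$. Choose the better weight and apply Theorem~\ref{th:tape} and Lemma~\ref{lem:reduce}. Finally,
\begin{align*}
Z_L(1/L)&=\int_0^\infty e^{-x}(1+x/L)^L\,dx\\
&\ge\int_0^\infty e^{-x^2/(2L)}\,dx=\sqrt{\pi L/2}.
\end{align*}
\end{IEEEproof}

The choice $L=M$ is always allowed. By Lemma~\ref{lem:lp}, the guarantee holds against the best clairvoyant policy. Lemma~\ref{lem:reduce} also shows that each user separately receives a fraction $\gamma-\epsilon$ of its rate in the program.

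The policy never enumerates the $2^N$ file states. The function $F$ and its gradient are computed from elementary symmetric polynomials, and the vectors $u_n$ from plane rotations \cite{chanli}. Updating the speeds at a crossing takes a number of arithmetic operations polynomial in $N$ and $L$. Both weights have $\kappa\le Z\le\max\{4,L+1\}$. Hence $\Lambda$ is polynomial in $N$, $L$, $C$ and $1/\epsilon$, and the block guarantee \eqref{eq:block} applies once the block length exceeds a polynomial multiple of the discrepancy.

\section{Limits on Online Policies}

The examples in this section have unit weights $c_n$, one error-free option per user and no power cost.

\subsection{Identical users with geometric file lengths}

Take $L>M$ independent users. File sizes are i.i.d. geometric with mean $1/h$, and idle times are i.i.d. geometric with mean $1/(\rho h)$, both on $\{1,2,\dots\}$. By Fatou's lemma, a guarantee that holds on every trace also holds for these random traces. Define $w_0,\dots,w_L>0$, up to a common factor, by
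\begin{equation}\label{eq:w}
\min\{k+1,M\}\,w_{k+1}=\rho(L-k)\,w_k ,
\end{equation}
and put $U=\sum_k\min\{k,M\}w_k/\sum_kw_k$.

\begin{lemma}\label{lem:geo}
As $h\to0$, every online policy has total throughput at most $U+o(1)$, uniformly over policies.
\end{lemma}
\begin{IEEEproof}
Pass to a subsequence of horizons along which the expected frequencies converge. Let $P_k$ be the frequency of slots with $k$ active users. Let $x_k\le\min\{k,M\}P_k$ be the rate of transmissions made in those slots.

Two or more users change state in one slot with probability $O(h^2)$. The number of active users crosses between $k$ and $k+1$ equally often in both directions, so
\[
\rho(L-k)P_k=x_{k+1}+O(h),
\]
uniformly over policies. Take any limit of $(P,x)$ as $h\to0$. By \eqref{eq:w}, the ratio $P_k/w_k$ is nondecreasing in $k$. Thus $P$ stochastically dominates the normalized $w$, and
\[
\sum_kx_k=\sum_k\rho(L-k)P_k\le\frac{\sum_k\rho(L-k)w_k}{\sum_kw_k}=U .
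\]
\end{IEEEproof}

\begin{theorem}\label{th:conv}
For integers $L>M$ and any $\epsilon>0$, there is a memoryless system with $a_n=M/L$ in which every online policy has throughput at most $(1-\delta+\epsilon)\mu^*$. Here $\delta=4/19$ if $(M,L)=(1,3)$, and in general
\[
\delta\ge\frac{1-M/L}{\sqrt{\pi L/2}+2+2\sqrt M}.
\]
In particular, $\delta\ge(1-o(1))\sqrt{2/(\pi L)}$ as $L/M\to\infty$.
\end{theorem}
\begin{IEEEproof}
Take $\rho=M/(L-M)$. The program has optimal solution $a_n=M/L$ and value $\mu^*=M$. By Lemma~\ref{lem:geo}, we may take
\[
\delta=1-\frac UM=\frac{\sum_{k<M}(M-k)w_k}{M\sum_kw_k}.
\]
For $(M,L)=(1,3)$, we have $w\propto(4,6,6,3)$, so $\delta=4/19$.

In general, normalize $w_M=1$. For $k<M$, equation \eqref{eq:w} gives $w_k\le w_{k+1}$ and
\[
(k+1)w_{k+1}-kw_k=(1+\rho)(M-k)w_k .
\]
Summing yields $\sum_{k<M}(M-k)w_k=M(1-M/L)$. Splitting at $M-k=\sqrt M$ then gives $\sum_{k<M}w_k\le2\sqrt M$. For $1\le i\le L-M$,
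\[
w_{M+i}=\prod_{j<i}\Big(1-\frac j{L-M}\Big)\le e^{-(i-1)^2/(2L)}.
\]
Hence $\sum_{k\ge M}w_k\le2+\sqrt{\pi L/2}$, and the bound follows.
\end{IEEEproof}

\subsection{The exact worst case for one server}

Let $M=1$, with no power constraint and with one option per user, of success probability $q_n$. The \emph{offered load} of user $n$ is $\rho_n=\lambda_n\overline B_n/q_n$. If downloads took no time, the user would receive $\lambda_n\overline B_n$ packets per slot. Say that a policy \emph{guarantees efficiency $\theta$} if
\[
\liminf_{T\to\infty}\E[R_n(T)]/T\ge\theta\lambda_n\overline B_n
\]
for every user and all traces satisfying \eqref{eq:means}.

\begin{theorem}\label{th:exact}
Fix $\rho>0$ and an integer $L\ge2$. Consider all such systems, with any number of users, in which $\max_n\rho_n\le\rho$ and $\sum_n\rho_n\le L\rho$. The supremum of the efficiencies that online policies can guarantee in every one of these systems is
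\[
\theta^*=\frac1{L\rho}\Big(1-\frac1{Z_L(\rho)}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Build tapes from $y_n=a_n=\rho_n/(1+\rho_n)$, which satisfies \eqref{eq:user}. Then $s_n/(1-s_n)=\rho_n$, so the two uses of $\rho_n$ agree. If $\sum_n\rho_n<L\rho$, divide the missing load equally among $L$ fictitious tapes.

Apply Lemma~\ref{lem:palm} with $b_n=\rho_n/\rho$. By Theorem~\ref{th:tape} and Lemma~\ref{lem:reduce}, the rate of user $n$ can be made at least
\[
q_na_n\frac{Y_n}{s_nZ}=\frac{q_n\rho_n}{L\rho}\Big(1-\frac1{Z_L(\rho)}\Big)=\theta^*\lambda_n\overline B_n ,
\]
up to an arbitrarily small loss.

Conversely, efficiency $\theta$ for the $L$ geometric users of Lemma~\ref{lem:geo} requires total throughput $\theta L\rho$. When $M=1$, we have $U=1-1/Z_L(\rho)$. Letting $h\to0$ gives $\theta\le\theta^*$.
\end{IEEEproof}

The number $\theta^*$ is the fraction of time a machine runs in Palm's model. In this class of systems, therefore, the memoryless formula is a guarantee that survives unequal users and arbitrary traces, and it cannot be improved.

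\subsection{Deterministic policies}

\begin{theorem}\label{th:det}
Fix $M\ge1$, an integer $d\ge2$ and $\epsilon>0$. Take $N=M(d+1)$ users with one-packet files and mean idle time $d$, so that $\mu^*=M$. For every deterministic online policy, there are traces with these means on which its throughput is at most
\[
\big(1-e^{-(d+1)/(d-1)}+\epsilon\big)\mu^* .
\]
\end{theorem}
\begin{IEEEproof}
Divide time into phases of $D$ slots. Each user holds a credit, initially zero. When it is served in slot $t\in\{1,\dots,D\}$ of a phase, its credit grows by $d-1$. If the credit is then below $D-t$, the next idle time is $1$. Otherwise the user \emph{cashes in}: its next idle time is $1$ plus the credit, and the credit resets to zero.

Credits stay below $D+d$, so the idle times have mean $d$. If a user is served only finitely often, complete its trace with idle times equal to $d$. The policy is deterministic, so this construction defines fixed traces.

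A user that cashes in is not served again in that phase. Let $k_i$ count the other services of user $i$ in the phase, and let $t_i$ be the slot of the last one. Number the users with $k_i>0$ in increasing order of $t_i$, and put $X_i=k_1+\dots+k_i$. Then $X_i\le Mt_i$ and $(d-1)k_i<D-t_i$. Therefore
\[
MD-X_{i-1}\le\Big(1+\frac1{M(d-1)}\Big)(MD-X_i).
\]
Iterating at most $N$ times shows that the phase contains at most $MD\big(1-e^{-(d+1)/(d-1)}\big)+N$ services. Take $D$ large.
\end{IEEEproof}

As $d\to\infty$, this fraction tends to $1-1/e$. On the same traces, Theorem~\ref{th:main} with $L=N$ gives a fraction tending to $1$. The theorem applies in particular to the index rule of \cite{wn14} with deterministic tie breaking.

\section{Conclusions}

For traces fixed in advance, two means per user suffice to secure $3/4-\epsilon$ of the clairvoyant throughput in expectation under a power budget. They secure nearly all of it when individual shares are small. The policy follows a measure-preserving flow, and an entropy bound shows that rare perturbations bring its averages close to the product form.

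Two questions are not settled here. The best universal fraction of $\mu^*$ for one server is only shown to lie between $3/4$ and $15/19$. Also, the exact worst case in Theorem~\ref{th:exact} is proved only for $M=1$. For several servers, the upper and lower bounds on the loss are shown to agree only to first order as $L/M\to\infty$.

\end{document}
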